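# Stein's phenomenon and the oracle property under heteroscedasticity of unknown form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression with a fixed design and errors which are independent, centered and of finite variance, but otherwise arbitrary. We construct an estimator whose prediction risk is strictly smaller than that of ordinary least squares, at a fixed sample size, for every parameter and every such error distribution. The construction requires small leverages and a design which stays away from those that split off a block of one or two parameters. If the design does split in this way, no such estimator exists. For large samples this determines exactly when least squares can be strictly improved without any model for the errors, and the critical dimension is three. If the dimension increases, the dominating estimator can also be given the oracle property of the weighted adaptive Lasso, which is impossible in bounded dimension.

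Keywords and Phrases: admissibility, heteroscedasticity, Stein estimation, weighted least squares, adaptive Lasso, oracle property.

## 1 Introduction

Many procedures have been proposed to improve on ordinary least squares (OLS) in the linear model

$$Y_i=x_i^T\beta_0+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $x_i,\beta_0\in\mathbb R^p$ and the errors $\xi_i$ are independent and centered. If $\beta_0$ is sparse, bridge estimators (Knight and Fu (2000)) and the adaptive Lasso (Zou (2006)) have the oracle property of Fan and Li (2001). If the variances are unequal, weighting gives a further gain. Wagener and Dette (2011) combined the two ideas. Their weighted penalized estimators behave asymptotically like generalized least squares in the true submodel.

These are pointwise limit statements, and both gains have a price. Leeb and Pötscher (2008) proved that, in fixed dimension, consistent model selection forces the maximal scaled risk to diverge (see also Yang (2005)). This led Wagener and Dette (2011) to treat conservative and consistent tuning separately. Moreover, weights can be harmful if the variance function is misspecified. It is therefore natural to ask whether any estimator is better than OLS throughout model (1.1), and whether such an estimator can retain the gains from selection and weighting.

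For homoscedastic normal errors the first question was answered by Stein (1956) and James and Stein (1961): OLS can be improved if and only if $p\ge3$. Their result has been extended to known non-normal distributions (Brown (1966), Shinozaki (1984)), to spherical distributions (see Brandwein and Strawderman (2012)) and to distributions with suitable Stein kernels or zero-bias couplings (Fathi et al. (2022)). Berger and Bock (1976) and Gleser (1986) allow unknown unequal variances, but use normality and independent variance estimates. George (1991) treats two normal vectors with a common mean. Hansen (2016) covers heteroscedastic regression asymptotically, under a condition on the spectrum of the limiting covariance matrix. Bryan et al. (2024) characterize the weights which improve on OLS for given variances. Dominating estimators which adapt to subspaces or produce exact zeros are available for normal means (George (1986), Zhou and Hwang (2005), Maruyama (2014)). In fully nonparametric models, on the other hand, the classical results establish admissibility of the empirical estimators (Cohen and Kuo (1985), Meeden et al. (1985)).

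This paper answers both questions for designs with small leverages. We assume no variance function, no symmetry, no common shape of the error distributions and no moment beyond the second. Section 2 introduces the notation and the estimator. In Section 3 we prove exact dominance over OLS and identify the designs for which it is impossible. In Section 4 we show that dominance is compatible with the oracle property if $p\to\infty$, but not if $p$ is bounded. Section 5 contains examples, and all proofs are collected in an appendix.

## 2 Preliminaries

The design matrix $X$, with rows $x_i^T$, is non-random and has rank $p$. Zero rows are discarded. Let $\mathcal P$ be the class of all distributions of $(\xi_1,\dots,\xi_n)$ with independent components, $\mathrm E\xi_i=0$ and $0\le \mathrm E\xi_i^2<\infty$. The distribution may depend on $X$ and $\beta_0$ in any way. The risk of an estimator is

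$$R(\widehat\beta)=\mathrm E\|X(\widehat\beta-\beta_0)\|^2,$$

and $S$ denotes the risk of the OLS estimator $\widehat\beta_{ols}$. An estimator *strictly dominates* OLS if $R(\widehat\beta)<S$ for all $\beta_0$ and all distributions in $\mathcal P$ with $S>0$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

Define the leverages and the standardized rows by

$$h_i=x_i^T(X^TX)^{-1}x_i,\qquad v_i=h_i^{-1/2}(X^TX)^{-1/2}x_i,$$

so that $\|v_i\|=1$ and $\sum_i h_iv_iv_i^T=I$. Put $\theta=(X^TX)^{1/2}\beta_0$, $\eta_i=\sqrt{h_i}\,\xi_i$ and $\zeta=\sum_i\eta_iv_i$. The standardized OLS estimator and the scaled residuals are

$$z=(X^TX)^{1/2}\widehat\beta_{ols}=\theta+\zeta,\qquad r_i=\sqrt{h_i}\,(Y_i-x_i^T\widehat\beta_{ols})=\eta_i-h_iv_i^T\zeta .$$

With $\Sigma=\mathrm{Cov}(\zeta)$ we have $S=\operatorname{tr}\Sigma=\sum_i\mathrm E\eta_i^2$.

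We say that the design *splits* if $\mathbb R^p=\mathcal U_1\oplus\mathcal U_2$, where $\dim\mathcal U_1\in\{1,2\}$ and every $x_i$ lies in $\mathcal U_1\cup\mathcal U_2$. In particular, every design with $p\le2$ splits. The distance from splitting is measured by

$$\gamma(X)=\min\{J(A):\ A\text{ non-negative definite},\ \operatorname{tr}A=1,\ \operatorname{rank}A\le2\},$$

where

$$J(A)=\sum_ih_i\|(I-v_iv_i^T)Av_i\|^2=\|A\|_F^2-\sum_ih_i(v_i^TAv_i)^2. \tag{2.1}$$

Our estimator shrinks towards the vectors with at most $k$ non-zero components, where $0\le k<p$ is chosen by the user. Let $\pi_k(\beta)$ be obtained by soft thresholding $\beta$ at the $(k+1)$-th largest of its absolute components (this stable form of thresholding is also used by Chakraborty et al. (2026)). Let $\check\beta=\sum_i\sqrt{h_i}\,Y_il_i$, with fixed $l_i\in\mathbb R^p$, be any linear unbiased estimator. Put

$$g=(X^TX)^{1/2}(\widehat\beta_{ols}-\pi_k(\check\beta)),\qquad \Delta=\|X(\beta_0-\pi_k(\beta_0))\|,$$

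$$\omega=\|X\|\max_i\|l_i\|_\infty,\qquad \delta=\max\Big\{\max_i\sqrt{h_i},\ \omega\sqrt{k\log(2p)}\Big\}.$$

Note that $\Delta=0$ if $\beta_0$ has at most $k$ non-zero components. The case $k=0$ suffices for the question of dominance. In this case $g=z$, $\Delta=\|X\beta_0\|$ and $\delta^2=\max_ih_i$.

Let $\widehat A=\sum_jr_j^2v_jv_j^T$ be the estimator of $\Sigma$ due to White (1980). We also need the unbiased variance estimators of Hartley et al. (1969),

$$\widehat s=K^{-1}(r_1^2,\dots,r_n^2)^T,\qquad K_{ji}=(\mathbb 1\{i=j\}-h_jv_j^Tv_i)^2,$$

which exist if $\delta\le1/3$, and the matrix $\Psi=\sum_j\widehat s_j(I-v_jv_j^T)$. For constants $b,B>1$ and $0<\alpha\le1$ define

$$G=\frac{\Psi g+\sum_j(v_j^T\widehat Av_j)\,r_jv_j}{\|g\|^2+b\|r\|^2},\qquad H=\frac{\sum_jr_j^3v_j}{\|r\|^2}\,\log\frac{\|g\|^2+B\|r\|^2}{\|g\|^2+\|r\|^2},$$

with $G=H=0$ if $r=0$. We study the estimator

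$$\widehat\beta_{sh}=\widehat\beta_{ols}-\alpha(X^TX)^{-1/2}F,\qquad F=G+H/\sqrt{\log B}. \tag{2.2}$$

**Remark 2.1** The correction $F$ has three parts.

(1) The term $\Psi g$ is a shrinkage step, with a denominator of the type used by Stein (1956). The variance estimate of observation $j$ acts only in directions orthogonal to $v_j$. This cancels the leading effect of third moments. The resulting gain degenerates only if $\Sigma$ is close to a matrix of rank at most two.

(2) The second term in $G$ is a linearized weighted least squares step. It supplies the gain in that remaining case.

(3) The term $H$ removes part of the influence of large residuals, and helps when a few observations dominate the error. Polynomials in the residuals are a classical tool for non-normal errors (Kagan et al. (1973)). The logarithmic factor is chosen so that the gain from $H$ grows with $B$, while the possible loss stays bounded.

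## 3 Dominating least squares

In this section $\gamma_0>0$ is fixed. Our basic assumptions concern the design only.

(i) $\gamma(X)\ge\gamma_0$.

(ii) $\delta\le\delta_0$.

For $k=0$, assumption (ii) is the usual requirement of small leverages. The following theorem is the main result of the paper.

**Theorem 3.1** *There exist constants $b,B,\alpha$ and $\delta_0,c>0$, depending only on $\gamma_0$, with the following property. If (i) and (ii) are satisfied, then*

$$R(\widehat\beta_{sh})\le S-c\,\frac{S^2}{S+\Delta^2} \tag{3.1}$$

*for every $\beta_0\in\mathbb R^p$ and every distribution in $\mathcal P$ with $S>0$. In particular, $\widehat\beta_{sh}$ strictly dominates OLS.*

The constants depend neither on $n$ and $p$ nor on the errors. The next result shows that a condition like (i) cannot be avoided.

**Theorem 3.2**

*(1) We have $\gamma(X)=0$ if and only if the design splits. In this case no estimator strictly dominates OLS.*

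*(2) In a one-way layout with any number of groups, OLS is the only estimator with $R(\widehat\beta)\le S$ for all $\beta_0$ and all distributions in $\mathcal P$.*

Part (2) is an instance of the stepwise Bayes argument of Meeden et al. (1985), and is included for comparison. For fixed $p$ and large $n$ the two theorems give a complete answer to the question of strict dominance. We say that a distribution on $\mathbb R^p$ splits if it is concentrated on a set $\mathcal U_1\cup\mathcal U_2$ as in Section 2.

**Corollary 3.3** *Let $x_1,x_2,\dots$ be i.i.d. vectors in $\mathbb R^p$ with a finite and positive definite second moment matrix. Almost surely, the following holds for all sufficiently large $n$, conditionally on $X$. An estimator which strictly dominates OLS exists if and only if the distribution of $x_1$ does not split.*

**Remark 3.4** If the covariates have a density, possibly apart from an intercept, the condition in Corollary 3.3 is simply $p\ge3$. The critical dimension is thus the same as for homoscedastic normal errors.

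Weighting alone cannot produce this result. An estimator which is equivariant under $Y\mapsto Y+X\beta$ has constant risk for standard normal errors, and this risk is at least $S$ because OLS is minimax.

## 4 Dominance and the oracle property

Let $\tilde\beta$ be an arbitrary estimator, for example a weighted bridge estimator or a weighted adaptive Lasso. For $0<\kappa\le1$ define the event

$$\mathcal E=\Big\{\|g\|^2\le(1+\kappa)\|r\|^2,\quad \|\widehat A\|_F\le\kappa\|r\|^2,\quad \|X(\tilde\beta-\pi_k(\check\beta))\|\le\kappa\|r\|\Big\}$$

and the estimator

$$\widehat\beta_{or}=\tilde\beta\,\mathbb 1_{\mathcal E}+\widehat\beta_{sh}\mathbb 1_{\mathcal E^c}.$$

Thus $\tilde\beta$ is accepted if a sparse vector fits the data, the noise is spread over many directions, and $\tilde\beta$ is close to the sparse fit.

### 4.1 Finite sample risk

**Theorem 4.1** *Let $b,B,\alpha$ be as in Theorem 3.1. There exist $\kappa,\delta_0,c>0$, depending only on $\gamma_0$, such that under (i) and (ii) the estimator $\widehat\beta_{or}$ satisfies (3.1) for every choice of $\tilde\beta$, every $\beta_0$ and every distribution in $\mathcal P$ with $S>0$.*

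In particular, $\beta_0$ need not be sparse, and the variance model used by $\tilde\beta$ need not be correct.

### 4.2 Consistent model selection

Now all quantities may depend on $n$, except for the constants of Theorem 4.1. We assume the following.

(i)' $\gamma(X)\ge\gamma_0$ and $\delta\to0$.

(ii)' $\|\Sigma\|_F/S\to0$, and $S^{-1}\sum_i\mathrm E[\eta_i^2\mathbb 1\{\eta_i^2>tS\}]\to0$ for each $t>0$.

(iii)' $\beta_0$ has at most $k$ non-zero components.

**Theorem 4.2** *Let (i)'–(iii)' be satisfied. If $\|X(\tilde\beta-\beta_0)\|^2=o_P(S)$, then $P(\widehat\beta_{or}=\tilde\beta)\to1$ and $R(\widehat\beta_{or})/S\to0$.*

Write $\beta_0(1)$ for the non-zero part of $\beta_0$, $\beta_0(2)=0$ for the remainder, and $X(1)$ for the columns belonging to $\beta_0(1)$.

**Corollary 4.3** *Let (i)' and (iii)' be satisfied and let $p\to\infty$. Assume that $\xi_i=\sigma_i\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. from a fixed distribution with mean 0 and variance 1, and the $\sigma_i$ are bounded away from 0 and $\infty$. Let $\beta_0(1)$ be fixed and let $n^{-1}X(1)^T\operatorname{diag}(\sigma_i^{-2})X(1)\to D_{11}>0$. If*

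$$P(\tilde\beta(2)=0)\to1,\qquad \sqrt n(\tilde\beta(1)-\beta_0(1))\xrightarrow{\mathcal D}\mathcal N(0,D_{11}^{-1}), \tag{4.1}$$

*then $\widehat\beta_{or}$ also has the oracle property (4.1). At the same time it strictly dominates OLS for every sufficiently large $n$.*

**Remark 4.4** Suppose that the eigenvalues of $X^TX/n$ are bounded away from zero. Then $\|\widehat\beta_{ols}-\beta_0\|^2=O_P(p/n)$, and $p/n\le\delta^2\to0$. Thresholding $\widehat\beta_{ols}$ at $(p/n)^{1/4}$ therefore selects exactly the columns $X(1)$ with probability tending to one. The weighted bridge or adaptive Lasso estimator computed from the selected columns then satisfies (4.1) whenever Theorem 4.4 of Wagener and Dette (2011) applies to $X(1)$.

The growth of $p$ may be arbitrarily slow, but it is necessary. This follows from a quantitative form of the argument of Leeb and Pötscher (2008).

**Lemma 4.5** *Assume that the errors are standard normal and that $R(\widehat\beta)\le S$ for all $\beta_0$. Then $P(\widehat\beta_j\neq0)\ge e^{-2p}/4$ whenever $\beta_{0,j}=0$.*

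## 5 Examples

### 5.1 Factorial experiments

Consider a balanced $2\times2$ experiment. In the additive model the rows are $(1,\pm1,\pm1)$. Any three of these four vectors are linearly independent, so the design does not split. The value $\gamma(X)>0$ does not depend on the number of replications, and $h_i=3/n$. Hence OLS is strictly dominated once there are enough replications.

If the interaction is added, the model becomes a one-way layout with $p=4$, and OLS is admissible for every $n$ by Theorem 3.2. In contrast to the classical normal theory, an additional parameter can thus remove the Stein effect.

### 5.2 Random designs of increasing dimension

**Lemma 5.1** *Let $x_i=\Omega^{1/2}\tilde x_i$, where $\Omega$ has a bounded condition number and the $\tilde x_i$ are i.i.d. with independent, centered, uniformly sub-Gaussian components of variance 1. Let $p\to\infty$ and $p/n\to0$. Then $\max_ih_i\xrightarrow{P}0$, $P(\gamma(X)\ge1/4)\to1$, and $\check\beta$ can be chosen such that $\omega=O_P(p^{-1/2})$.*

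For these designs (i)' holds in probability if $k\log p=o(p)$. The estimator $\check\beta$ with the smallest value of $\omega$ is found by linear programming.

## 6 Conclusions

Independence and finite variances suffice for a Stein effect in regression, provided that the leverages are small and the design stays away from splitting. In increasing dimension, consistent model selection and efficient weighting can be added without ever exceeding the risk of OLS.

The results have three limitations. The constants are shown to exist but are not evaluated, so that (2.2) is not yet a calibrated procedure. Dominance refers to the total prediction risk and not to individual coefficients. Finally, non-splitting designs with large leverages are not covered.

## 7 Appendix: Proofs

Throughout, $C$ and $c$ denote positive absolute constants, and $\delta\le1/3$. The estimator $\widehat\beta_{sh}$ is scale equivariant and $\tilde\beta$ is arbitrary. In the proofs of Theorems 3.1, 4.1 and 4.2 we may therefore assume $S=1$. Let

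$$g_0=(X^TX)^{1/2}(\beta_0-\pi_k(\beta_0))=\Delta u,\qquad \|u\|=1,$$

and define

$$\Lambda=1+\Delta^2,\qquad \Phi(t)=\frac{t^4}{\Lambda+t^2},\qquad L=\sum_i\mathrm E\Phi(|\eta_i|),\qquad M=L+\frac1\Lambda .$$

The function $\Phi$ is convex and increasing on $[0,\infty)$, and $\Phi(\lambda t)\le\lambda^4\Phi(t)$ for $\lambda\ge1$. We will show that the reduction in risk is at least a multiple of $M$.

All random terms are controlled by one norm of $\eta$. Let $T=\sum_jr_jv_j^{\otimes3}$, and write $T[A]=\sum_j(v_j^TAv_j)r_jv_j$, so that $\|T[A]\|\le\|T\|_F\|A\|_F$. Put

$$\nu(\eta)=\|\eta\|+\|\zeta\|+\|T\|_F+\frac{2\sqrt{2k}\,\|X\|}{\delta}\Big\|\sum_i\eta_il_i\Big\|_\infty,\qquad \tau=1+\nu(\eta).$$

The map $\pi_k$ is 2-Lipschitz for $\|\cdot\|_\infty$, and its values have at most $k$ non-zero components. Also $\|r-\eta\|^2=\sum_ih_i^2(v_i^T\zeta)^2\le\delta^2\|\zeta\|^2$. Hence

$$\|r-\eta\|\le\delta\tau,\qquad\|g-g_0-\zeta\|\le\delta\tau,\qquad\|r\|\le\tau,\qquad\|g-g_0\|\le\tau. \tag{7.1}$$

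By considering $\tau\le\Delta/2$ and $\tau>\Delta/2$ separately, we obtain

$$\frac{\|x\|^2}{\|x\|^2+\|y\|^2}\le C\,\frac{\Phi(\tau)}{\tau^2}\qquad\text{if }0<\|x\|\le\tau\text{ and }\|y-g_0\|\le\tau. \tag{7.2}$$

The $i$-th column of $K-I$ has $\ell_1$-norm at most $2h_i+\sum_jh_j^2(v_j^Tv_i)^2\le3\delta^2$. So $K$ is invertible, $\sum_j|\widehat s_j-r_j^2|\le5\delta^2\|r\|^2$, and

$$\|\Psi-(\|r\|^2I-\widehat A)\|\le5\delta^2\|r\|^2,\qquad\|\Psi\|\le2\|r\|^2. \tag{7.3}$$

It follows from (7.1)–(7.3) that

$$\|G\|^2\le C\Phi(\tau),\qquad\|H\|^2\le CB^2\Phi(\tau). \tag{7.4}$$

**Lemma 7.1**

*(1) $\mathrm E\tau^2\le C$ and $\mathrm E\Phi(\tau)\le CM$.*

*(2) For $\ell\ge1$ we have $\mathrm E[\tau^6\mathbb 1\{\|\eta\|_\infty\le\ell\}]\le C\big(1+\sum_i\mathrm E[\eta_i^6\mathbb 1\{|\eta_i|\le\ell\}]\big)$.*

*(3) Consider a sequence of models with $\Lambda L\to0$ and $\delta\to0$. Then $W=\Lambda\Phi(\tau)$ and $\tau^2$ are uniformly integrable, $P(\|\eta\|_\infty>1)\to0$, $\|r\|^2\xrightarrow{P}1$ and $\|\widehat A-\Sigma\|_F\xrightarrow{P}0$.*

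**Proof:** Write $\Gamma_{ij}=v_i^Tv_j$, so that $\sum_jh_j\Gamma_{ij}^2=1$. The coefficient of $\eta_i$ in $T$ is $v_i^{\otimes3}-\sum_jh_j\Gamma_{ij}v_j^{\otimes3}$. Its norm is at most 2, because

$$\sum_{j,m}h_jh_m\Gamma_{ij}\Gamma_{im}\Gamma_{jm}^3\le\sum_jh_j\Gamma_{ij}^2\sum_mh_m\Gamma_{jm}^2=1 .$$

Let $\epsilon_i$ be independent random signs. Khintchine's inequality in Hilbert space and the maximal inequality for $p$ sub-Gaussian variables give

$$\mathrm E\,\nu((\epsilon_it_i)_i)^6\le C\|t\|^6\qquad\text{for all }t\in\mathbb R^n. \tag{7.5}$$

Applying this to coordinate vectors shows that $\nu(t)\le C\|t\|_1$.

Symmetrization (Ledoux and Talagrand (1991), Lemma 6.3) bounds $\mathrm E\phi(\nu(\eta))$ by $\mathrm E\phi(2\nu((\epsilon_i\eta_i)_i))$ for convex increasing $\phi$. With (7.5) this yields $\mathrm E\nu(\eta)^2\le C$ and $\mathrm E\Phi(\nu(\eta))\le C\,\mathrm E\Phi(\|\eta\|)$. Part (1) now follows from

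$$\Phi(\|\eta\|)\le\sum_i\Phi(|\eta_i|)+\Lambda^{-1}\sum_{i\ne j}\eta_i^2\eta_j^2 .$$

For (2), put $\eta_i'=\eta_i\mathbb 1\{|\eta_i|\le\ell\}$. Since $\eta_i$ is centered, $\|\mathrm E\eta'\|_1\le1/\ell\le1$. Symmetrization and (7.5) give $\mathrm E\nu(\eta')^6\le C(1+\mathrm E\|\eta'\|^6)$. It remains to expand $(\sum_i\eta_i'^2)^3$ and to use $t^4\le t^2+t^6$.

In (3) we have $\sum_i\mathrm E[\eta_i^4/(1+\eta_i^2)]\le\Lambda L\to0$. Hence $\sum_i\mathrm E[\eta_i^4\mathbb 1\{|\eta_i|\le1\}]$ and $\sum_i\mathrm E[\eta_i^2\mathbb 1\{|\eta_i|>1\}]$ tend to zero. Truncation and Chebyshev's inequality show that $\|\eta\|^2\to1$ and $\|\sum_i\eta_i^2v_iv_i^T-\Sigma\|_F\to0$ in probability. We may replace $\eta$ by $r$, because $\sum_i|r_i^2-\eta_i^2|\le2\delta\tau^2$.

Since $W\le\tau^4$, part (2) shows that $W\mathbb 1\{\|\eta\|_\infty\le1\}$ has bounded moments of order $3/2$. Let $\tau_i$ be the value of $\tau$ when $\eta_i$ is replaced by 0. Then $\tau_i$ is independent of $\eta_i$ and $\tau\le\tau_i+C|\eta_i|$. Jensen's inequality gives $\mathrm E\Phi(\tau_i)\le\mathrm E\Phi(\tau)$. Therefore

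$$\mathrm E[W\mathbb 1\{\|\eta\|_\infty>1\}]\le C\Lambda M\sum_iP(|\eta_i|>1)+C\Lambda L\to0 .$$

Thus $W$ is uniformly integrable, and so is $\tau^2\le2W$. □

The next lemma shows that $G$ reduces the risk if no single error is influential.

**Lemma 7.2** *There exist $b>1$ and $c_1,C_1,\iota>0$, depending only on $\gamma_0$, such that the following holds under (i).*

*(1) $\mathrm E[\zeta^TG]\ge-C_1M$.*

*(2) If $\delta\le\iota$ and $L\le\iota M$, then $\mathrm E[\zeta^TG]\ge c_1M$.*

**Proof:** The quantity $\Pi=u^T\Psi\zeta$ is a cubic form in $\eta$. It satisfies $|\Pi|\le C\|\eta\|_1^3$, and restriction to three coordinates shows that its coefficients are bounded by an absolute constant. If $\eta$ is the $i$-th coordinate vector, then so is $\widehat s$, and $\Pi=u^T(I-v_iv_i^T)v_i=0$. Hence $\Pi$ contains no term $\eta_i^3$. We can write

$$\Pi=\sum_i\eta_i^2f_i+\Pi',$$

where $f_i$ is linear in $(\eta_j)_{j\ne i}$ and $\Pi'$ is multilinear. Consequently $\Pi$ is integrable and $\mathrm E\Pi=0$. The Cauchy–Schwarz inequality gives

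$$\mathrm E[\Pi^2/\tau^2]\le2\,\mathrm E\sum_i\eta_i^2f_i^2+2\,\mathrm E\Pi'^2\le C. \tag{7.6}$$

Put $\Lambda_b=b+\Delta^2$, $N_b=\|g\|^2+b\|r\|^2$ and $Z=\zeta^TG-\Delta\Pi/\Lambda_b$. Then $\mathrm EZ=\mathrm E[\zeta^TG]$. If $r=0$ then $Z=0$, and otherwise

$$Z=\frac1{N_b}\Big[\zeta^T\Psi(g-g_0)+\zeta^TT[\widehat A]-\zeta^T\Psi g_0\,\frac{N_b-\Lambda_b}{\Lambda_b}\Big]. \tag{7.7}$$

Let $C_b$ denote constants depending only on $b$. If $\tau\le\Delta/2$, then $N_b\ge\Delta^2/4$ and $|N_b-\Lambda_b|\le C_b\Delta\tau$, so that (7.7) gives $|Z|\le C_b\Phi(\tau)$. If $\tau>\Delta/2$, then $\tau^2\le C\Phi(\tau)$, and (7.4) gives $|Z|\le C\Phi(\tau)+\Lambda^{-1/2}|\Pi|$. In both cases

$$\Lambda|Z|\le C_b\big(W+W^{1/2}|\Pi|/\tau\big). \tag{7.8}$$

Part (1) follows from (7.6), $\mathrm EW\le C\Lambda M$ and $\Lambda M\ge1$.

For (2), consider any sequence of models satisfying (i), $\delta\to0$ and $L/M\to0$. Then $\Lambda L\to0$ and $\Lambda M\to1$. Lemma 7.1(3), (7.6) and (7.8) show that $\Lambda_bZ$ is uniformly integrable. Moreover,

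$$\|\Psi-(I-\Sigma)\|=o_P(1),\qquad N_b=\|g_0+\zeta\|^2+b+o_P(\Lambda_b^{1/2}).$$

With $\chi=\Lambda_b/(\|g_0+\zeta\|^2+b)$, formula (7.7) becomes

$$\Lambda_bZ=\chi\big[Z_0-\zeta^T(I-\Sigma)g_0\|\zeta\|^2/\Lambda_b\big]+o_P(1),$$

where

$$Z_0=\zeta^T(I-\Sigma)(I-2g_0g_0^T/\Lambda_b)\zeta+\zeta^TT[\Sigma].$$

We have $|Z_0|\le2\tau^2$, $|\sqrt\chi-1|\le\tau/\sqrt b$ and $\Delta/\Lambda_b\le1/\sqrt b$. Since $P(\|\eta\|_\infty>1)\to0$, it follows that

$$|\Lambda_bZ-Z_0|\le10\,b^{-1/2}\tau^5\mathbb 1\{\|\eta\|_\infty\le1\}+o_P(1).$$

The left-hand side is uniformly integrable, so Lemma 7.1(2) yields

$$\limsup\mathrm E|\Lambda_bZ-Z_0|\le C/\sqrt b, \tag{7.9}$$

where $C$ does not depend on $b$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$, and put $\rho=\sum_{j\ge3}\lambda_j$. The eigenvalues sum to one, so the largest eigenvalue of $\Sigma(I-\Sigma)$ is $\lambda_1(1-\lambda_1)$. From $\mathrm E[r_jv_j^T\zeta]=\mathrm E\eta_j^2-h_jv_j^T\Sigma v_j$ we get $\mathrm E[\zeta^TT[\Sigma]]=J(\Sigma)$. Thus

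$$\mathrm EZ_0\ge\sum_j\lambda_j(1-\lambda_j)-2\lambda_1(1-\lambda_1)+J(\Sigma)=2\sum_{2\le j<m}\lambda_j\lambda_m+J(\Sigma)\ge\rho^2+J(\Sigma).$$

Let $A$ be the best approximation of $\Sigma$ of rank at most two, rescaled to have trace one. Then $\|A-\Sigma\|_F\le2\rho$. By (2.1), $\sqrt J$ is a seminorm bounded by $\|\cdot\|_F$. Hence $\sqrt{\gamma_0}\le\sqrt{J(\Sigma)}+2\rho$, which implies $\mathrm EZ_0\ge\gamma_0/5$.

Choose $b$ such that the bound in (7.9) is at most $\gamma_0/10$. Since $\Lambda_b\le b\Lambda$, we obtain $\liminf\mathrm E[\zeta^TG]/M\ge\gamma_0/(10b)$ along every such sequence. If (2) failed with $c_1=\gamma_0/(20b)$ for every $\iota>0$, the counterexamples would form a sequence violating this bound. □

The term $H$ covers the complementary case. Define

$$Q=\sum_i\mathrm E\big[\Phi(|\eta_i|)\exp(-8/\eta_i^2)\big].$$

**Lemma 7.3** *For every $B>1$ we have $\mathrm E[\zeta^TH]\ge c\,Q\log B-C(1+B\delta)M$.*

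**Proof:** We have $H=\int_1^BH_\lambda(r,g)\,d\lambda$, where

$$H_\lambda(x,y)=\frac{\sum_jx_j^3v_j}{\|y\|^2+\lambda\|x\|^2}$$

and $0/0=0$. For $\lambda\ge1$ the derivative of $H_\lambda$ has norm at most $C\|x\|^2/(\|x\|^2+\|y\|^2)$. From now on let $y=g_0+\zeta$. By (7.1) and (7.2), replacing $(r,g)$ by $(\eta,y)$ changes $\zeta^TH$ by at most $CB\delta\Phi(\tau)$. It therefore suffices to study $H_\lambda(\eta,y)$.

Fix $\lambda\ge1$ and introduce the notation

$$a_i=\eta_iv_i,\quad w_i=\eta_i^2,\quad s=\sum_iw_i,\quad s_i=s-w_i,\quad V=\sum_jw_ja_j,\quad V_i=V-w_ia_i,$$

$$N=\|y\|^2+\lambda s,\qquad N_i=\|y\|^2+\lambda s_i,\qquad N_i'=\|y-a_i\|^2+\lambda s_i .$$

The vector $V_i/N_i'$ has norm at most $\sqrt s$ and is independent of $a_i$. Hence $\mathrm E[\zeta^TH_\lambda(\eta,y)]=\mathrm EU_\lambda$, where

$$U_\lambda=\sum_ia_i^T(V/N-V_i/N_i').$$

Let $\mathcal I_i$ be the event that $a_i^Ta_j\le w_i/2$ for all $j\ne i$. We claim the pointwise inequality

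$$U_\lambda\ge\frac1{8N}\sum_iw_i^2\mathbb 1_{\mathcal I_i}-C\frac{s^3}{N^2}-2s\lambda^{-3/2}\mathbb 1\{\|y\|^2\le s\}. \tag{7.10}$$

If at most one $\eta_i$ is non-zero, then $U_\lambda=\sum_iw_i^2/N$ and (7.10) is clear. So assume that all $s_i$ are positive.

We first replace $N_i'$ by $N_i$. Using $N-N_i=\lambda w_i$ we find

$$\sum_ia_i^T\Big(\frac VN-\frac{V_i}{N_i}\Big)=\frac1N\sum_i\frac{w_i}{N_i}\Big[w_i\|y\|^2+\lambda\sum_{j\ne i}w_j(w_i-a_i^Ta_j)\Big].$$

Here $2(w_i-a_i^Ta_j)=\|a_i-a_j\|^2+(w_i-w_j)$, and

$$\sum_{i\ne j}\frac{w_iw_j(w_i-w_j)}{N_i}=\sum_{i<j}w_iw_j(w_i-w_j)\Big(\frac1{N_i}-\frac1{N_j}\Big)\ge0 .$$

Consequently $U_\lambda\ge A_1+A_2/2-\sum_id_i$, where

$$A_1=\sum_i\frac{w_i^2\|y\|^2}{NN_i},\qquad A_2=\lambda\sum_{i\ne j}\frac{w_iw_j\|a_i-a_j\|^2}{NN_i},\qquad d_i=|\eta_i|\,\|V_i\|\,\Big|\frac1{N_i}-\frac1{N_i'}\Big| .$$

On $\mathcal I_i$ we have $\|a_i-a_j\|^2\ge w_i/4$ for all $j\ne i$. Thus $(A_1+A_2)/2$ is at least the first term in (7.10), and it remains to bound $\sum_id_i-A_1/2$.

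The numbers $\sqrt{N_i}$ and $\sqrt{N_i'}$ are at least $\sqrt{\lambda s_i}$ and differ by at most $|\eta_i|$. Since $\|V_i\|\le s_i^{3/2}$, we get $d_i\le2w_i\lambda^{-3/2}$. This proves (7.10) if $\|y\|^2\le s$.

If $\|y\|^2>s$, we use instead

$$d_i\le\frac{3w_i\|V_i\|\,\|y\|}{N_iN_i'},\qquad\frac{s_i}{N_i}\le\frac sN,\qquad\frac{s_i}{N_i'}\le\frac s{\|y-a_i\|^2+\lambda s}\le\frac{3s}N .$$

We also have $\|V_i\|^2\le s\sum_jw_j^2$. The indices with $w_i\le s/2$ therefore contribute at most

$$\frac{36\,s^{3/2}\|y\|\,(\sum_jw_j^2)^{1/2}}{N^2}\le\frac{A_1}4+C\frac{s^3}{N^2}.$$

There is at most one other index, and it satisfies

$$d_i\le\frac{9w_i\|y\|\,s\sqrt{s_i}}{NN_i}\le\frac{A_1}4+\frac{81s^2s_i}{NN_i}\le\frac{A_1}4+\frac{81s^3}{N^2}.$$

This proves (7.10).

Now integrate over $\lambda$. We have $N\le\lambda(\|y\|^2+s)$ and $\int_1^\infty s^3N^{-2}d\lambda=s^2/(\|y\|^2+s)$. Hence

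$$\int_1^BU_\lambda\,d\lambda\ge\frac{\log B}8\sum_i\frac{w_i^2\mathbb 1_{\mathcal I_i}}{\|y\|^2+s}-C\frac{s^2}{\|y\|^2+s}.$$

By (7.2), the last fraction has expectation at most $CM$. For the first term, condition on $\eta_i\ne0$. Independence and Cantelli's inequality give

$$P(\mathcal I_i\mid\eta_i)\ge\prod_{j\ne i}(1+4\,\mathrm E\eta_j^2/w_i)^{-1}\ge e^{-4/w_i}.$$

Moreover, $\mathrm E[\|y\|^2+s\mid\eta_i]\le3(\Lambda+w_i)$. By the Cauchy–Schwarz inequality,

$$\mathrm E\Big[\frac{\mathbb 1_{\mathcal I_i}}{\|y\|^2+s}\,\Big|\,\eta_i\Big]\ge\frac{e^{-8/w_i}}{3(\Lambda+w_i)} .$$

Multiplying by $w_i^2$, taking expectations and summing over $i$ completes the proof. □

**Proof of Theorem 3.1:** Take $b,c_1,C_1,\iota$ from Lemma 7.2, and let $\delta\le\min\{1/3,\iota,1/B\}$. If $L\le\iota M$, Lemmas 7.2 and 7.3 give

$$\mathrm E[\zeta^TF]\ge\big(c_1-C/\sqrt{\log B}\big)M .$$

Suppose that $L>\iota M$. The events $\{\eta_i^2\le\iota/2\}$ contribute at most $\iota/(2\Lambda)\le\iota M/2$ to $L$. Hence $Q\ge(\iota/2)e^{-16/\iota}M$, and

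$$\mathrm E[\zeta^TF]\ge\big(c\,\iota e^{-16/\iota}\sqrt{\log B}-C_1-C/\sqrt{\log B}\big)M .$$

Fix $B$ so large that both bounds are at least $c_1M/2$. By (7.4) we have $\mathrm E\|F\|^2\le C_2M$, where $C_2$ depends only on $B$. With $\alpha=\min\{1,c_1/(2C_2)\}$ it follows that

$$R(\widehat\beta_{sh})=\mathrm E\|\zeta-\alpha F\|^2\le1-\alpha c_1M/2. \tag{7.11}$$

Since $M\ge1/(1+\Delta^2)$, this is (3.1). □

**Proof of Theorem 3.2:** If $J(A)=0$ for a matrix $A$ as in the definition of $\gamma(X)$, then every $v_i$ is an eigenvector of $A$. So $v_i$ lies in the range $\mathcal U$ of $A$ or in $\mathcal U^\perp$, and the design splits.

Conversely, suppose that the design splits. The sums of $h_iv_iv_i^T$ over the two groups of rows are symmetric, add up to $I$, and have ranks adding up to $p$. They are therefore complementary orthogonal projections. The first one, divided by its trace, satisfies $J(A)=0$.

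Now let $\theta\in\mathcal U$. Take standard normal errors for the rows with $v_i\in\mathcal U$ and zero errors for the others. Then $z$ is sufficient and is normal on $\mathcal U$ with mean $\theta$ and identity covariance. It is admissible because $\dim\mathcal U\le2$ (Stein (1956)). This proves (1).

For (2), assume that $R(\widehat\beta)\le S$ throughout the model. For a given sample let $\mathcal A_j$ be the set of distinct values in group $j$. We show by induction on $\sum_j|\mathcal A_j|$ that $\widehat\beta=\widehat\beta_{ols}$ at this sample.

Let the observations in group $j$ be i.i.d. on $\mathcal A_j$ with probabilities $q_{ja}$. By the induction hypothesis, samples which omit some value do not contribute to the risk difference. Integrate the risk difference over the product of the simplices with density $\prod_{j,a}q_{ja}^{-1}$. Each remaining sample receives a finite positive weight, and its Dirichlet posterior has the vector of group averages as the posterior mean of $\beta_0$. The integral is thus a positive combination of the values of $\|X(\widehat\beta-\widehat\beta_{ols})\|^2$ at these samples. Since it is non-positive, all these values vanish. □

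**Proof of Corollary 3.3:** If the distribution splits, so does the design, and Theorem 3.2 applies. Otherwise let $\Omega=\mathrm E[x_1x_1^T]$ and $\tilde x=\Omega^{-1/2}x_1$. Almost surely $X^TX/n\to\Omega$ and $\max_{i\le n}\|x_i\|^2/n\to0$, so that $\max_ih_i\to0$.

The function $(x^TAx)^2/\|x\|^2$, extended by 0 at $x=0$, is continuous and bounded by $\|x\|^2$. By the uniform strong law of large numbers, $J(A)$ converges to

$$\|A\|_F^2-\mathrm E\big[(\tilde x^TA\tilde x)^2/\|\tilde x\|^2\big],$$

uniformly over the compact set in the definition of $\gamma(X)$. The limit is non-negative and continuous. It vanishes only if $A\tilde x$ is almost surely a multiple of $\tilde x$, in which case the distribution splits. Hence $\gamma(X)$ has a positive limit, and Theorem 3.1 applies with $k=0$. □

**Proof of Theorem 4.1:** By (7.11), it suffices to show that $R(\widehat\beta_{or})-R(\widehat\beta_{sh})\le o(M)$ along every sequence of models and estimators with $\kappa\to0$ and $\delta\to0$.

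Put $\rho=\sqrt\kappa+\delta$. On $\mathcal E$, (7.1) and $r_i^2\le\|\widehat A\|_F$ imply

$$\Delta\le3\tau,\qquad\|\eta\|_\infty\le\rho\tau,\qquad\|X(\tilde\beta-\beta_0)\|\le\Delta+\rho\tau .$$

In particular $\|X(\tilde\beta-\beta_0)\|^2\le\Delta^2+C\rho\,\Phi(\tau)$ on $\mathcal E$. It remains to prove

$$\mathrm E\big[\mathbb 1_{\mathcal E}(\Delta^2-\|\zeta-\alpha F\|^2)_+\big]=o(M). \tag{7.12}$$

Passing to subsequences, we may assume that $\Delta\to\infty$ or that $\Delta$ is bounded.

*Case 1: $\Delta\to\infty$.* Let $\ell=\max\{1,\sqrt\rho\,\Delta\}$. On $\mathcal E$, either $\|\eta\|_\infty\le\ell$ and $\tau\ge\Delta/3$, or $\tau\ge\Delta/\sqrt\rho$. For $0\le t\le\ell$ we have $t^6\le2\ell^2\Lambda\Phi(t)$. Markov's inequality and Lemma 7.1 give

$$\Delta^2P(\mathcal E)\le C\Delta^{-4}(1+\ell^2\Lambda L)+C\rho M=o(M).$$

*Case 2: $\Delta$ is bounded.* Now $M$ is bounded away from zero. On $\mathcal E$ we have

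$$\big\|\Psi-\|r\|^2I\big\|\le(\kappa+5\delta^2)\|r\|^2,\qquad\|T[\widehat A]\|\le\kappa\tau\|r\|^2,\qquad\|H\|\le\sqrt\kappa\,\tau\log B .$$

Hence $|u^TF|\le|u^Tg|+o(1)\tau$ on $\mathcal E$. Together with (7.1) this gives

$$\|\zeta-\alpha F\|\ge|u^T(\zeta-\alpha F)|\ge\Delta-2|u^Tg|-o(1)\tau .$$

By bounded convergence, (7.12) follows once we show that $\mathbb 1_{\mathcal E}\,u^Tg\xrightarrow{P}0$.

Suppose instead that $P(\mathcal E\cap\{|u^Tg|>t\})\ge2t$ along a subsequence, for some $t>0$. Let $\ell=\sqrt\rho$ and $\mathcal T=\{\|\eta\|_\infty\le\ell\}$. Since $P(\mathcal E\setminus\mathcal T)\le P(\tau>1/\ell)\to0$, we eventually have $P(\mathcal T)\ge t$, and the conditional distribution $P'=P(\cdot\mid\mathcal T)$ satisfies

$$P'\le P/t,\qquad P'(\mathcal E\cap\{|u^Tg|>t\})\ge t. \tag{7.13}$$

Under $P'$ the $\eta_i$ are independent and bounded by $\ell$. Let $m_i=\mathrm E'\eta_i$ and $p_i=P(|\eta_i|>\ell)$. From $\prod_i(1-p_i)\ge t$ we get $1-p_i\ge t$ and $\sum_ip_i\le\log(1/t)$. Since $\mathrm E\eta_i=0$, we have $|m_i|\le t^{-1}(p_i\mathrm E\eta_i^2)^{1/2}$. Thus $\sum_i|m_i|$ is bounded, and $\sum_im_i^2\le\ell\sum_i|m_i|\to0$. In addition, $\sum_i\mathrm E'\eta_i^4\le\ell^2/t\to0$.

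Let $\Sigma'$ be the covariance matrix of $\zeta$ under $P'$. Its trace is at most $1/t$, and the preceding bounds together with (7.1) show that

$$\|\widehat A-\Sigma'\|_F=o_{P'}(1),\qquad\|r\|^2=\operatorname{tr}\Sigma'+o_{P'}(1).$$

Because $P'(\mathcal E)\ge t$, the second condition in $\mathcal E$ forces $\|\Sigma'\|_F\to0$.

Write $g=a+\zeta'+o_{P'}(1)$, where $\zeta'=\zeta-\mathrm E'\zeta$ and the vector $a=g_0+\mathrm E'\zeta$ is non-random and bounded. The variances of $a^T\zeta'$ and $u^T\zeta'$ tend to zero, and

$$\mathrm{Var}'(\|\zeta'\|^2)\le\sum_i\mathrm E'(\eta_i-m_i)^4+2\|\Sigma'\|_F^2\to0 .$$

Therefore $\|g\|^2-\|r\|^2=\|a\|^2+o_{P'}(1)$. The first condition in $\mathcal E$ now forces $\|a\|\to0$. But then $u^Tg=o_{P'}(1)$, which contradicts (7.13). □

**Proof of Theorem 4.2:** Here $\Delta=0$, and the Lindeberg condition in (ii)' gives $L\to0$. By Lemma 7.1(3) and (ii)', we have $\|r\|^2\to1$ and $\|\widehat A\|_F\to0$ in probability. The difference $\|\zeta\|^2-\|\eta\|^2$ is centered with variance at most $2\|\Sigma\|_F^2$. So (7.1) gives $\|g\|^2\xrightarrow{P}1$ and $\|X(\pi_k(\check\beta)-\beta_0)\|\xrightarrow{P}0$. Hence $P(\mathcal E)\to1$.

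The loss of $\widehat\beta_{or}$ therefore tends to zero in probability. It is bounded by a constant multiple of the uniformly integrable variable $\tau^2$, so the risk tends to zero as well. □

**Proof of Corollary 4.3:** The risk $S$ is of exact order $p$, while $\|\Sigma\|_F=O(\sqrt p)$ and $\max_ih_i\sigma_i^2/S\to0$. This yields (ii)'. By (4.1), $\|X(\tilde\beta-\beta_0)\|^2=O_P(1)=o_P(S)$. Theorems 4.1 and 4.2 give the assertion. □

**Proof of Lemma 4.5:** Here $S=p$. Move $\theta$ by the distance $\sqrt{2p}$, orthogonally to the hyperplane corresponding to $\beta_j=0$, and call the resulting distribution $P'$. Under $P'$ the loss is at least $2p$ on $\{\widehat\beta_j=0\}$, so $P'(\widehat\beta_j\ne0)\ge1/2$. The likelihood ratio has second moment $e^{2p}$ under $P$. The Cauchy–Schwarz inequality gives $1/4\le e^{2p}P(\widehat\beta_j\ne0)$. □

**Proof of Lemma 5.1:** For unit vectors $a$ consider

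$$f_1=(\tilde x^Ta)^2,\qquad f_2=(\tilde x^Ta)^4/\|\tilde x\|^2,\qquad f_3=|\tilde x^Ta|\,\mathbb 1\{\|\tilde x\|^2\ge p/2\}.$$

These variables are uniformly sub-exponential, since $f_2\le f_1$. The fourth moments of $\tilde x^Ta$ are bounded, and $P(\|\tilde x\|^2<p/2)\to0$. So $\mathrm Ef_2\to0$ and $\mathrm Ef_3$ stays bounded away from zero, uniformly in $a$.

Bernstein's inequality on a $t$-net of the sphere with at most $(3/t)^p$ points shows that $\|n^{-1}\sum_i\tilde x_i\tilde x_i^T-I\|\xrightarrow{P}0$. When this norm is at most $1/2$, the sample means of $f_2$ and $f_3$ are Lipschitz in $a$ with a bounded constant. The same net argument shows that they differ from their expectations by $o_P(1)$, uniformly in $a$.

On the same event $\|\tilde x_i\|^2/(2n)\le h_i\le2\|\tilde x_i\|^2/n$. Hence $\max_ih_i=O_P((p+\log n)/n)$, and

$$\sup_{\|a\|=1}\sum_ih_i(v_i^Ta)^4=o_P(1),\qquad P\Big(\inf_{\|a\|=1}\sum_ih_i|v_i^Ta|\ge c'\sqrt p\Big)\to1$$

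for some $c'>0$. By (2.1) and convexity, the first relation gives $\gamma(X)\ge1/2-o_P(1)$.

The second relation bounds the support function of the convex set $\{\sum_it_ih_iv_i:\|t\|_\infty\le1\}$ from below. This set therefore contains the ball of radius $c'\sqrt p$. So the $j$-th column of $(X^TX)^{-1/2}$ can be written as $\sum_il_{ij}h_iv_i$, with $|l_{ij}|\le\|(X^TX)^{-1/2}\|/(c'\sqrt p)$. The vectors $l_i=(l_{i1},\dots,l_{ip})^T$ define an unbiased estimator $\check\beta$ with $\omega=O_P(p^{-1/2})$. □
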